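# Fundamental Limits of Private Federated Submodel Learning with Sparsification and Blind Writes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal costs of private read update write (PRUW) in federated submodel learning with sparsification. A model with $M$ submodels is kept in $N$ non-colluding, non-communicating databases. Each user reads a fraction $r'$ and updates a fraction $r$ of one submodel, where $1/r$ and $1/r'$ are integers. We consider zero-error schemes that stay private over arbitrarily many rounds and whose writes are blind, i.e., depend on the downloads only through the update. The databases may be nonlinear, and their storage and any secret supplied by a coordinator may have any finite size.

We prove that if $M/\max(r,r')\to\infty$ and the normalized costs $C_W/r$ and $C_R/r'$ stay bounded, then asymptotically
$$\frac{r}{C_W}+\frac{r'}{C_R}\le 1-\frac2N,$$
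and neither term exceeds $1-3/N$. Known cross-subspace alignment codes meet this bound at $N-3$ points when subpackets are long, so they are optimal in this class. When reading is unconstrained, we also find the exact infimum of the writing cost over all subpacket lengths, for every finite model. It is $Nr\sum_{k=1}^{M/r}(N-1)^{-k}$.

## I. Introduction

In federated learning (FL) [1], many users train a common model while their data stay on their devices. Communication is a major expense, and two remedies are common. In federated submodel learning (FSL) [2], a user works with only one part of the model. With sparsification, it exchanges only a small fraction of the parameters of that part.

The chosen submodel, the chosen positions and the update values all depend on the user's data. Hiding them from the databases is the problem of private read update write (PRUW). Without sparsification, the cross-subspace alignment (CSA) schemes of Jia and Jafar [3] achieve writing cost $N/i$ and reading cost $N/j$ for positive integers $i+j=N-2$; see also [4]. The optimality of these costs is left open in [3]. Converses are given in [7] for the problem without index privacy, and that paper notes the lack of a complete converse for the private problem.

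Vithana and Ulukus [5] brought sparsification into PRUW. A coordinator gives the users a secret permutation and gives the databases a large masked matrix that undoes it. Apart from index terms, the costs are $4r/(1-2/N)$ and $4r'/(1-2/N)$. The factor $4$ is reduced to $2$ in [6]. The position privacy in these works concerns one parameter or one round at a time. Since the permutation is fixed, a database can still tell when two writes touch the same subpacket.

This raises a basic question. If the whole history must be private, can a coordinator, a very large memory or nonlinear coding lower the costs? We answer it for blind writes, which include the writing phases of [3]–[6]. We show that a database with finite memory can be made to act as a group on its inputs. Privacy then lets us chain writes so that their effects cancel at two databases. The other $N-2$ databases must therefore handle essentially all the reading and writing.

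The contributions, for blind zero-error schemes with finite storage that stay private for arbitrarily many rounds, are: 1) an asymptotic read-write converse that matches the CSA costs, with or without sparsification, and 2) the exact optimal writing cost of a finite model when reading is unconstrained and subpackets may be long.

Several ingredients have precedents. Extracting algebraic structure from a finite automaton is the approach of Li, Nguyen and Woodruff [15] to data streams. Turning private information retrieval (PIR) into private writing goes back to Ostrovsky and Shoup [13]. Writes into additive shares are studied as distributed point functions [14], for which two servers are known to need long keys. Our converses do not assume additive storage. The PIR techniques we use are credited where they appear.

## II. Problem Setting

There are $N\ge2$ non-colluding databases that do not communicate with each other. The model $W$ has $M$ submodels. Each has $P$ subpackets of $\ell$ symbols from $\mathbf F_q$, so its size is $L=P\ell$. We assume that $K=Pr$ and $K'=Pr'$ are integers dividing $P$. Logarithms and entropies are to base $q$.

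At time $0$, a coordinator sets the storage $S_n^{[0]}$ of each database $n$. It may also give all users a secret key $\kappa$, correlated with the storage, from an arbitrary finite set. The storage of each database lies in an arbitrary finite set that does not grow with time.

The user at time $t=1,2,\dots$ has a *demand* $\xi^{[t]}$. It consists of a submodel index $\theta$, a set of $K'$ subpackets of that submodel to be read, and an increment $\Delta\in\mathbf F_q^{ML}$ supported on at most $K$ subpackets of that submodel. The user sends database $n$ a query $Q_n$, receives an answer $A_n$, and sends an update message $Y_n$. Write $X_n=(Q_n,Y_n)$.

The answer is a function of $(S_n^{[t-1]},Q_n)$, and $S_n^{[t]}$ is a function of $(S_n^{[t-1]},X_n)$. These functions are arbitrary and may depend on $t$. A *scheme* must satisfy the following conditions for all $t$.

*Blind writes:* The tuple $(X_1,\dots,X_N)$ is drawn with fresh randomness from a distribution $p_t(\cdot\,|\,\kappa,\xi^{[t]})$. Thus, the answers affect the upload only through the choice of $\Delta$.

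*Privacy and security:* For each $n$, the distribution of $(S_n^{[0]},X_n^{[1]},\dots,X_n^{[t]})$ is the same for all initial models and all demand sequences.

*Correctness:* Let $W^{[t]}=W^{[t-1]}+\Delta^{[t]}$. The requested subpackets of $W^{[t-1]}$ are decoded with zero error from $t$, $\kappa$, the read request, $Q_{1:N}$ and $A_{1:N}$.

*Reading and writing costs:* The messages $X_n$ and $A_n$ lie in fixed alphabets of sizes $q^{u_n}$ and $q^{d_n}$. The costs are
$$C_W=\frac1L\sum_n u_n,\qquad C_R=\frac1L\sum_n d_n .$$
All uploads, including queries, are charged to $C_W$.

## III. Main Result

**Theorem 1.** *Fix $N\ge3$.*

*(a) Consider a sequence of schemes as defined in Section II, in which all parameters other than $N$ may vary. Suppose that $M/\max(r,r')\to\infty$, $r/C_W\to\rho_W$ and $r'/C_R\to\rho_R$, with $0<\rho_W,\rho_R<\infty$. Then*
$$\rho_W+\rho_R\le1-\frac2N,\qquad \rho_W\le1-\frac3N,\qquad\rho_R\le1-\frac3N. \tag{1}$$

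*(b) Let $i,j$ be positive integers with $i+j=N-2$. For all $M,P,r,r'$, all $q\ge2N$ and all $\ell$ divisible by $ij$, there is a scheme with no key and $ML$ symbols of storage per database such that*
$$C_R=\frac{Nr'}{j},\qquad C_W\le\frac{Nr}{i}+\frac{N^2(r+r')MP}{\ell}. \tag{2}$$

**Theorem 2.** *Fix $N\ge2$ and $q,M,P,r,r'$, and let $B=M/r$. The infimum of $C_W$ over all $\ell$ and all schemes as defined in Section II, with no constraint on $C_R$, is*
$$C_W^*=Nr\left(\frac1{N-1}+\frac1{(N-1)^2}+\dots+\frac1{(N-1)^{B}}\right). \tag{3}$$
*It is approached as $\ell\to\infty$ with no key and $ML$ symbols of storage per database.*

**Remark 1.** Theorem 1(b) is the scheme of [3] applied to subpackets. The new part of Theorem 1 is the converse. Each pair $(\rho_W,\rho_R)=(i/N,j/N)$ is Pareto optimal, and (1) describes exactly the positive pairs dominated by convex combinations of these $N-3$ points. We do not claim that the intermediate points are achievable, since time sharing averages costs and not their reciprocals.

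**Remark 2.** For $r=r'$, even $N\ge4$, $M/r\to\infty$ and long subpackets, the optimal total cost is asymptotically $4r/(1-2/N)$. The case $r=1$ settles the optimality question of [3] for blind writes and non-colluding databases without dropouts.

**Remark 3.** The results separate three cases. With two databases, $C_W^*=2M$, which is the cost of sharing an increment of the entire model. With three, the writing cost can be below $3r$, but $C_W/r$ and $C_R/r'$ cannot both stay bounded as $M/\max(r,r')\to\infty$. With four, they can.

**Remark 4.** The ratio $r/C_W^*$ equals $1-1/N$ times the PIR capacity [8] for $B$ messages and $N-1$ databases. Finite storage is essential here. If the storage and the answers could grow with time, the databases could log ramp secret shares of each sparse update, at a writing cost approaching $Nr/(N-1)$.

**Remark 5.** The converses use the unbounded number of rounds and give no useful bound for a prescribed horizon. They do not cover users who reorganize the storage based on what they download. They hold for every $\ell$, whereas the matching schemes need long subpackets.

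## IV. Proposed Schemes

Sections IV-A to IV-C prove Theorem 1(b), following [3]. Section IV-D proves the achievability of (3). We number the subpackets of the whole model consecutively as $1,\dots,MP$.

### A. Storage and Initialization

Let $c=\max(i,j)$, and choose distinct $\alpha_1,\dots,\alpha_N,f_0,\dots,f_{c-1}\in\mathbf F_q$. Assign the point $f(v)=f_{v\bmod c}$ to symbol $v$ of every subpacket. Any $i$ or $j$ consecutive symbols have distinct points.

For symbol $v$ of subpacket $p$, choose a uniformly random polynomial $F_{p,v}$ of degree at most $i+1$ with $F_{p,v}(f(v))=W_{p,v}$. Database $n$ stores $F_{p,v}(\alpha_n)$.

To *select* subpacket $s$, the user sends database $n$ the values at $\alpha_n$ of
$$E_{f,p}(\alpha)=1_{\{p=s\}}+(\alpha-f)Z_{f,p},$$
for all $p$ and all $f\in\{f_0,\dots,f_{c-1}\}$. The $Z_{f,p}$ are fresh uniform symbols.

### B. Reading Phase at Time $t$

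The user selects each of its $K'$ subpackets $s$. Split the symbol indices into groups of $j$ consecutive indices. For one group, let $\Lambda_v$ be the Lagrange polynomials of degree $j-1$ for its points $f(v)$. Database $n$ returns the value at $\alpha_n$ of
$$A(\alpha)=\sum_{v}\Lambda_v(\alpha)\sum_pE_{f(v),p}(\alpha)F_{p,v}(\alpha).$$
The degree is at most $(j-1)+1+(i+1)=N-1$. The user interpolates $A$ and obtains $A(f(v))=W_{s,v}$. The download is $NK'\ell/j$ symbols.

### C. Writing Phase at Time $t$

The user selects each of $K$ subpackets $s$ that together contain the support of $\Delta$. For each group of $i$ consecutive symbols, it chooses a uniformly random polynomial $V$ of degree at most $i$ with $V(f(v))=\Delta_{s,v}$, and sends $V(\alpha_n)$ to database $n$. On their shares, the databases perform
$$F_{p,v}\leftarrow F_{p,v}+E_{f(v),p}V$$
for all $p$ and all $v$ in the group. This preserves the degree bound and adds $1_{\{p=s\}}\Delta_{s,v}$ to $W_{p,v}$.

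The total upload is $NK\ell/i+N(K+K')cMP$, which gives (2). The initial storage of a database and all symbols that it receives are independent and uniform, so privacy and security hold.

### D. Writing at the Minimum Cost

Here, the user reads by downloading the entire storage of every database. If $N=2$, additive sharing of the model and of the whole increment attains (3). If $B=1$, a linear ramp scheme over an extension field, with $N-1$ data symbols and one noise symbol, attains it.

Assume now that $N\ge3$ and $B\ge2$, and put $\Pi=MP=BK$. The databases store uniform additive shares of the model. We transpose a PIR scheme that combines the counting recursion of Banawan and Ulukus [10] with the erasure tolerance of Sun and Jafar [9].

**1) Parameters.** Set $\eta_\Pi=1$ and $\eta_b=0$ for $\Pi-K<b<\Pi$. For $b=\Pi-K,\dots,1$, define $\eta_b\ge0$ by
$$(N-1)\eta_b=\sum_{a=0}^K\binom Ka\eta_{a+b}. \tag{4}$$
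Let $\psi(x)=\sum_{b\ge1}\binom xb\eta_b$. Vandermonde's identity and (4) give
$$\psi(x+K)=\psi(K)+(N-1)\psi(x),\qquad0\le x\le\Pi-K. \tag{5}$$
Define $s=\psi(\Pi)$, and define $\lambda$ by
$$K\lambda=(N-1)\big(\psi(\Pi)-\psi(\Pi-K)\big). \tag{6}$$
Rescale all $\eta_b$ so that they and $\lambda$ are integers. Iterating (5) gives $s=\psi(K)\sum_{k=0}^{B-1}(N-1)^k$ and $K\lambda=\psi(K)(N-1)^B$. Hence,
$$\frac{s}{K\lambda}=\sum_{k=1}^B(N-1)^{-k}. \tag{7}$$

The differences $\nu(x)=\psi(x+1)-\psi(x)=\sum_b\binom x{b-1}\eta_b$ are nondecreasing. By (5) and (6),
$$\nu(\Pi-1)=(N-1)\nu(\Pi-1-K)\le\frac{N-1}{K}\sum_{x=\Pi-K}^{\Pi-1}\nu(x)=\lambda. \tag{8}$$

**2) Lists.** Let $\mathbf F$ be a sufficiently large finite extension of $\mathbf F_q$. Divide the model into stripes, each with $\lambda$ symbols of $\mathbf F$ per subpacket.

A *list* consists of $s$ vectors in $(\mathbf F^\lambda)^\Pi$. For every nonempty set $I$ of subpackets, $\eta_{|I|}$ fixed positions in the list have label $I$, and the vectors there vanish outside $I$. Each subpacket $p$ belongs to the labels of $\nu(\Pi-1)$ vectors. Call the list *regular* if, for every $p$, the components in $p$ of these vectors are linearly independent. Regular lists exist by (8), and they form one orbit under $GL_\lambda(\mathbf F)^\Pi$.

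Fix a set $J$ of $K$ subpackets, and let $\mathcal E_J$ be the space of vectors supported on $J$. We construct regular lists $V_1,\dots,V_N$ such that
$$\mathcal E_J+\operatorname{span}V_n\subseteq\sum_{n'\ne n}\operatorname{span}V_{n'}\quad\text{for every }n. \tag{9}$$

We first fix the components outside $J$. For each nonempty set $C$ disjoint from $J$, (4) says that a list has $(N-1)\eta_{|C|}$ vectors whose labels satisfy $I\setminus J=C$. Choose this many vectors supported on $C$, and call their span $\mathcal W_C$. By (8), we can arrange that in each $p\notin J$ the chosen components, over all $C\ni p$, are independent.

Choose $N$ subspaces $\mathcal W_{C,n}\subseteq\mathcal W_C$ of dimension $\eta_{|C|}$ such that any $N-1$ of them span $\mathcal W_C$. For instance, take $N-1$ coordinate blocks and their diagonal. In $V_n$, let the parts outside $J$ of the vectors with $I\setminus J=C$ form a basis of $\mathcal W_C$, in which those with $I=C$ form a basis of $\mathcal W_{C,n}$. The regularity condition then holds at every $p\notin J$.

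Treat all permitted entries inside $J$ as distinct indeterminates, and omit any one list. In the other lists, the vectors with labels disjoint from $J$ span $\mathcal W=\sum_C\mathcal W_C$. By (6), exactly $K\lambda$ further vectors remain. Modulo $\mathcal W$, they equal their parts inside $J$, and these parts form a $K\lambda\times K\lambda$ matrix.

Spread a unit weight evenly over the indeterminate entries of each such vector. By symmetry, every coordinate receives total weight one. Birkhoff's theorem gives a perfect matching among the indeterminate entries, so the determinant is a nonzero polynomial. By (8), regularity at each $p\in J$ also follows from the nonvanishing of a nonzero polynomial.

Over a large enough $\mathbf F$, we can make all these polynomials nonzero simultaneously. Any $N-1$ lists then span $\mathcal W+\mathcal E_J$, which contains the remaining list. This proves (9).

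**3) Writing.** The user picks $J$ containing the support of $\Delta$ and applies one uniformly random element of $GL_\lambda(\mathbf F)^\Pi$ to all $N$ lists. This preserves (9). It sends list $V_n$ to database $n$. For each stripe, it independently chooses a uniformly random solution $(y_1,\dots,y_N)\in(\mathbf F^s)^N$ of
$$V_1y_1+\dots+V_Ny_N=\Delta_{\rm stripe},$$
where the lists are viewed as matrices. Database $n$ receives $y_n$ and adds $V_ny_n$ to its share.

Each $V_n$ is uniform on the regular lists, whatever $J$ is. By (9), every value of $y_n$ extends to a solution, and by linearity the number of extensions is constant. Thus $y_n$ is uniform given the lists and the demand, which proves privacy.

The lists are sent once for all stripes. As $\ell\to\infty$, the cost tends to $Ns/(P\lambda)$, which equals (3) by (7).

### E. Example

Let $N=3$, $M=1$, $P=2$ and $r=1/2$. Then $\eta_1=\eta_2=1$, $s=3$ and $\lambda=4$. Let $a_1,\dots,a_4$ be a random basis for the subpacket being updated, and let $b_1,b_2$ be random independent vectors in the other subpacket. Before being ordered by label, the lists are
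$$\begin{aligned}
V_1&=(a_1,\ b_1,\ a_2+b_2),\\
V_2&=(a_3,\ b_2,\ a_4+b_1),\\
V_3&=(a_1+a_3,\ b_1+b_2,\ a_2+a_4+b_1).
\end{aligned}$$
Any two lists span $a_1,\dots,a_4,b_1,b_2$, while a single list treats the two subpackets identically. The user writes $4$ symbols by uploading $9$ per stripe. Ramp sharing of the dense increment would need $12$.

## V. Converse

### A. Reduction to Groups

**Lemma 1.** *For every scheme, there are finite groups $G_1,\dots,G_N$, a subgroup $\Gamma\subseteq\prod_nG_n$ that projects onto each $G_n$, a homomorphism $\phi:\Gamma\to(\mathbf F_q^{ML},+)$, and distributions $p(\cdot|\xi)$ on message tuples with the following properties. Call $x$ valid for $\xi$ if $p(x|\xi)>0$.*

*(a) The distribution of $X_n$ under $p(\cdot|\xi)$ does not depend on $\xi$.*

*(b) There are maps $\gamma_n$ from the support of $X_n$ to $G_n$ such that, whenever $x$ is valid for a demand with increment $\Delta$, the tuple $\gamma(x)=(\gamma_n(x_n))_n$ lies in $\Gamma$ and $\phi(\gamma(x))=\Delta$.*

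*(c) There are answer maps $A_n=a_n(g_n,Q_n)$, with the original answer alphabets, and a fixed decoder such that, for every $g\in\Gamma$, the queries of any valid tuple retrieve the requested subpackets of $\phi(g)$.*

*Proof.* Take the initial model to be zero.

*Step 1: Removing the key.* Let the demands be independent and uniform. Given $\kappa$, the pairs $(\xi^{[\tau]},X_n^{[\tau]})$ are independent across time. By privacy, for every $t$,
$$\sum_{\tau=1}^tI(\xi^{[\tau]};X_n^{[\tau]}|\kappa)=I(\xi^{[1:t]};X_n^{[1:t]}|\kappa)\le H(\kappa).$$
The summands therefore tend to zero. Fix a key value $\kappa_0$ and an initial storage that jointly have positive probability.

By compactness, $p_t(\cdot|\kappa_0,\cdot)$ converges along a subsequence to some $p(\cdot|\cdot)$. Continuity of mutual information gives (a). There are only finitely many possible update maps, answer maps and decoders. Passing to a further subsequence, we may assume that these are constant, and that the support of $p(\cdot|\xi)$ lies in that of $p_t(\cdot|\kappa_0,\xi)$ for every $\xi$.

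*Step 2: Removing the time dependence.* For every time, fix a message tuple of positive probability for some demand with $\Delta=0$, and call it idle. Color each pair $t<t'$ of the subsequence by the tuple of storage maps induced by the idle messages at times $t+1,\dots,t'-1$. There are finitely many colors. By the infinite Ramsey theorem, there are times $t_1<t_2<\cdots$ whose pairs all have the same color.

Sending a valid $x$ at time $t_k$, followed by idle messages until just before $t_{k+1}$, thus transforms the storage by a map $\mu_x$ that does not depend on $k$. It acts separately on each database, and its $n$th component depends only on $x_n$.

Let $\mathcal M$ be the finite semigroup generated by the $\mu_x$. Let $S^*$ be the storage just before $t_1$ under idle messages. For every $\mu\in\mathcal M$, the storage $\mu(S^*)$ occurs with positive probability just before some $t_k$, under a suitable demand sequence. Every subpacket can then be read with the fixed answer maps and decoder. Hence $\mu(S^*)$ determines the model, which we denote by $\phi(\mu)$.

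By correctness, $\phi(\mu)$ is the sum of the increments in any word representing $\mu$. Therefore $\phi(\mu\mu')=\phi(\mu)+\phi(\mu')$.

*Step 3: Obtaining inverses.* Every element of $\mathcal M$ has an idempotent power. Choose an idempotent $e\in\mathcal M$ with the smallest image. For any $\mu\in\mathcal M$, an idempotent power of $e\mu e$ has its image inside that of $e$, so the two images are equal. Thus $e\mu e$ permutes the image of $e$, and it is determined by this permutation. It follows that $\Gamma=e\mathcal Me$ is a group.

Let $G_n$ be the $n$th projection of $\Gamma$, and put $\gamma(x)=e\mu_xe$. Its $n$th component depends only on $x_n$. Since $e^2=e$, we have $\phi(e)=0$, which gives (b). Answering from the storage $g_n(S_n^*)$ gives (c). ∎

### B. Switching Off Two Databases

Partition the subpackets into consecutive *write blocks* of size $K$, and also into consecutive *read blocks* of size $K'$. Every block lies within one submodel. Let $u=\sum_nu_n$.

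**Lemma 2.** *Fix two databases $a\ne b$ and $k$ write blocks. There are a set $\Omega$ of vectors supported on these blocks, with $\log|\Omega|\ge kK\ell-u$, and a map $g:\Omega\to\Gamma$ with $\phi(g(w))=w$, such that each component $g_n$ takes at most $q^{ku_n}$ values, and $g_a$ and $g_b$ are constant.*

*Proof.* Take any $w$ supported on the blocks and write $w=w_1+\dots+w_k$, with $w_i$ supported on block $i$. Fix a possible message $x_b^*$ of database $b$.

Choose tuples $x^1,\dots,x^k$ in order, with $x^i$ valid for the increment $(-1)^{i+1}w_i$, such that
$$x_b^1=x_b^*,\qquad x_a^{i+1}=x_a^i\ \ (i\text{ odd}),\qquad x_b^{i+1}=x_b^i\ \ (i\text{ even}).$$
Only one message is prescribed at each step. By Lemma 1(a), it can be completed to a valid tuple for any demand. Define
$$g(w)=\gamma(x^1)\gamma(x^2)^{-1}\gamma(x^3)\cdots\gamma(x^k)^{(-1)^{k+1}}.$$
Then $\phi(g(w))=w$, and $g_n(w)$ is determined by $k$ messages of database $n$.

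At database $a$, the factors cancel in the pairs $(1,2),(3,4),\dots$. At database $b$, they cancel in the pairs $(2,3),(4,5),\dots$, and the first factor is fixed. Hence $(g_a(w),g_b(w))$ is determined by $x_a^k$ if $k$ is odd, and by $x_b^k$ if $k$ is even. It takes at most $q^u$ values. Let $\Omega$ be the preimage of the most frequent value. ∎

### C. Reading Separately Encoded Files

The next lemma concerns PIR alone. Storage-download bounds of the form (10) are known for linear schemes and for MDS-coded storage [11], [12]. We need one for arbitrary encodings. Inequality (11) follows the argument of [8].

**Lemma 3.** *Let $W_1,\dots,W_m$ be independent files, each with entropy at least $F>0$. Database $n$ holds $Z_{n,1},\dots,Z_{n,m}$, where $Z_{n,i}$ is a function of $W_i$ with at most $q^{\sigma_n}$ values. Its answer is a function of these and its query, with at most $q^{\delta_n}$ values. Suppose that each $W_i$ can be decoded with zero error from $i$, the queries and the answers. Suppose also that the queries are independent of the files, and that the distribution of the query to each database does not depend on $i$.*

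*With $\sigma=\sum_n\sigma_n$ and $\delta=\sum_n\delta_n$,*
$$\frac F\sigma+\frac F\delta\le1+\frac1m, \tag{10}$$
*and, for every database $c$,*
$$F\le\delta-\delta_c+\frac{\delta_c}m, \tag{11}$$
$$F\le\sigma-\sigma_c+\frac{\delta_c}m. \tag{12}$$

*Proof.* Run one independent retrieval for each file. Let $A^i$ be the tuple of answers for file $i$, and let $\mathcal Q$ be the collection of all queries. Write $W_{>x}=(W_{x+1},\dots,W_m)$.

Let $h_n(x,y)$ be the entropy of the answers of database $n$ to $y$ independent queries, conditioned on those queries and on $W_{>x}$. By privacy, it does not matter which files these queries request. Conditioning on further queries changes nothing, since all queries are independent of the files. With $h=\sum_nh_n$,
$$h(x,0)=0,\qquad h(x,y)\le\min(x\sigma,y\delta). \tag{13}$$

For $0\le x\le s\le m$, define
$$T(x,s)=H(A^{x+1},\dots,A^s\,|\,W_{>x},\mathcal Q).$$
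Note that $T(0,s)=T(s,s)=0$. For $x\ge1$, we expand $H(A^x,\dots,A^s|W_{>x},\mathcal Q)$ in two ways. Since $A^x$ and $\mathcal Q$ determine $W_x$,
$$\begin{aligned}
F+T(x-1,s)&\le H(A^x,\dots,A^s\,|\,W_{>x},\mathcal Q)\\
&\le T(x,s)+\sum_nH(A_n^x\,|\,A_n^{x+1},\dots,A_n^s,W_{>x},\mathcal Q)\\
&=T(x,s)+h(x,s-x+1)-h(x,s-x).
\end{aligned}$$
Sum over all $1\le x\le s\le m$. The $T$ terms telescope in $x$, and the $h$ terms telescope in $s$. By (13),
$$\frac{m(m+1)}2F\le\sum_{x=1}^m\min\big(x\sigma,(m+1-x)\delta\big)\le\frac{(m+1)^2}2\cdot\frac{\sigma\delta}{\sigma+\delta}.$$
For the last step, the summand is concave in $x$ and vanishes at $0$ and $m+1$, so the sum is at most the integral. This proves (10).

For (11), observe that
$$F+h_c(x-1,1)\le H(A^x|W_{>x},\mathcal Q)\le h_c(x,1)+\delta-\delta_c,$$
and sum over $x=1,\dots,m$.

For (12), fix one possible query to database $c$. By privacy, it can be completed to a retrieval of any file. The answer to this query and the contents of the other databases therefore determine all files. Hence $mF\le\delta_c+m(\sigma-\sigma_c)$. ∎

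### D. Proof of Theorem 1(a)

Pass to a subsequence on which $u_n/(K\ell)\to\bar u_n$ and $d_n/(K'\ell)\to\bar d_n$ for all $n$. Then $\sum_n\bar u_n=1/\rho_W$ and $\sum_n\bar d_n=1/\rho_R$. Set
$$m=\left\lfloor\sqrt{\frac{M}{\max(r,r')}}\right\rfloor,\quad k=\left\lfloor\frac{m\max(K,K')}K\right\rfloor,\quad k'=\left\lfloor\frac{kK}{K'}\right\rfloor+2.$$
We have $mkK\le MP$, $k\ge m\to\infty$ and $kK/K'\ge m-1$. In particular, $k'K'/(kK)\to1$.

Take $m$ disjoint intervals of $k$ write blocks each. Fix $a\ne b$, and apply Lemma 2 to interval $i$ to obtain $\Omega_i$ and $g^{(i)}$. Let $W_1,\dots,W_m$ be independent, with $W_i$ uniform on $\Omega_i$, and put
$$g=g^{(1)}(W_1)\cdots g^{(m)}(W_m)\in\Gamma.$$
The model $\phi(g)$ equals $W_i$ on interval $i$. The component $g_n$ is a function of the variables $Z_{n,i}=g_n^{(i)}(W_i)$.

Each interval meets at most $k'$ read blocks. By Lemma 1(c), $W_i$ can be retrieved with exactly $k'$ independent query tuples, repeating a block if necessary. All of them are answered from the same $g$. By Lemma 1(a), the queries to any one database have a distribution that does not depend on $i$. Since $g_a$ and $g_b$ are constant, the reader can compute the answers of $a$ and $b$ itself.

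Lemma 3 therefore applies with $\sigma_n=\delta_n=0$ for $n\in\{a,b\}$, with $\sigma_n=ku_n$ and $\delta_n=k'd_n$ otherwise, and with
$$F=kK\ell-u=kK\ell\,(1-o(1)).$$
Normalizing by $kK\ell$ and taking limits in (10)–(12) gives
$$\frac1{\sum_{n\notin\{a,b\}}\bar u_n}+\frac1{\sum_{n\notin\{a,b\}}\bar d_n}\le1, \tag{14}$$
and, for every $c\notin\{a,b\}$,
$$\sum_{n\notin\{a,b,c\}}\bar u_n\ge1,\qquad\sum_{n\notin\{a,b,c\}}\bar d_n\ge1. \tag{15}$$

Average (14) over all pairs $\{a,b\}$. The two denominators have means $(1-2/N)/\rho_W$ and $(1-2/N)/\rho_R$. Convexity of $1/x$ gives $\rho_W+\rho_R\le1-2/N$. Averaging (15) over all triples gives the other two bounds in (1). ∎

### E. Proof of the Lower Bound in Theorem 2

We obtain a recursion like that of [8], with quotient groups in the role of conditioning on messages.

There are $B$ write blocks. For $0\le k\le B$, let $\mathcal E_k$ be the space of vectors supported on the first $k$ blocks. For $z\in G_n$, let $\iota_n(z)$ be the tuple with $z$ in position $n$ and identities elsewhere. Define
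$$R_n^k=\{z\in G_n:\ \iota_n(z)\in\Gamma,\ \phi(\iota_n(z))\in\mathcal E_k\}.$$
This is a subgroup of $G_n$. It is normal because $\Gamma$ projects onto $G_n$ and $\phi$ takes values in an abelian group. Also, $R_n^k\subseteq R_n^{k+1}$.

Let $X_n^k$ be the coset $\gamma_n(X_n)R_n^k$. Then $X_n^{k+1}$ is a function of $X_n^k$. By Lemma 1(a), $H(X_n^k)$ does not depend on the demand.

Fix $k<B$. Let $\Delta$ be uniform among the vectors supported on block $k+1$, and draw $X$ from $p$ for this increment. Write $X_{-n}^k=(X_{n'}^k)_{n'\ne n}$. We need two facts. In both, $g=\gamma(x)$ and $g'=\gamma(x')$ correspond to two possible outcomes, with increments $\Delta$ and $\Delta'$.

1. *The tuple $(X_1^k,\dots,X_N^k)$ determines $\Delta$.* If all the cosets agree, then $g^{-1}g'\in\prod_nR_n^k$, so $\Delta'-\Delta\in\mathcal E_k$. This difference is supported on block $k+1$, so it is zero.

2. *The tuple $X_{-n}^k$ determines $X_n^{k+1}$.* If the cosets outside position $n$ agree, multiply $g^{-1}g'$ by elements of $\iota_{n'}(R_{n'}^k)$, $n'\ne n$, to clear those positions. The result is $\iota_n(g_n^{-1}g'_n)\in\Gamma$. Its image under $\phi$ lies in $\Delta'-\Delta+\mathcal E_k\subseteq\mathcal E_{k+1}$. Thus $g_n^{-1}g_n'\in R_n^{k+1}$.

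These facts and the independence of $\Delta$ and $X_n$ give
$$\begin{aligned}
\sum_{n'\ne n}H(X_{n'}^k)\ge H(X_{-n}^k)&=H(X_n^{k+1})+H(X_{-n}^k|X_n^{k+1})\\
&\ge H(X_n^{k+1})+H(X_{-n}^k|X_n^k)\\
&\ge H(X_n^{k+1})+H(\Delta|X_n^k)\\
&=H(X_n^{k+1})+K\ell .
\end{aligned}$$
Let $H_k=\sum_nH(X_n^k)$. Summing over $n$ yields
$$(N-1)H_k\ge H_{k+1}+NK\ell.$$
Since $H_B\ge0$ and $H_0\le u$,
$$C_W=\frac u{P\ell}\ge Nr\sum_{k=1}^B(N-1)^{-k}.$$
Together with Section IV-D, this proves Theorem 2. ∎
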